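# Exponential lower bounds for the single level reduction of optimistic multi-level multi-criteria problems in three variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In hierarchical multi-criteria optimization, groups of objectives are ranked by priority. Schubert and Teichert reduce such a problem, with any number of levels, to a single level problem of essentially the same size. Their solution concept compares two plans on a level only if the plans agree in all objectives of the earlier levels. We ask whether the reduction extends to the optimistic concept, in which each level compares all solutions of the preceding one.

We show, without any complexity assumption, that it does not. There are problems on $[0,1]^3$ with $k$ levels of at most four linear objectives each whose optimistic solution set consists of $2^{2^{\Omega(k)}}$ points. Every single level reformulation by polynomial inequalities then has size exponential in $k$.

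We also determine the complexity of recognizing an optimistic solution on $[0,1]^d$ when the linear objectives and the number of levels are part of the input. For $d=2$ the problem is PSPACE-complete, even with two objectives per level. For every $d\ge3$ it is complete for alternating exponential time with polynomially many alternations. Approximating the solution set with Hausdorff error below $1/4$ is then hard for the same class.

**Short running title**— Limits of the single level reduction

**Keywords**— multi-level optimization, multi-criteria optimization, domination cones, priority levels, computational complexity

## 1 Introduction

In treatment planning, some groups of criteria take precedence over others. A proton plan should first be a good compromise between the physical dose objectives $F$. Only then should it be judged by objectives $\phi$ that involve linear energy transfer. In [Schubert and Teichert, 2023], this is modeled by the bi-level problem

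$$\min_{x\in X}\ \phi(x)\quad s.t.\quad F(x)\le F(z^*),\quad z^*\in\operatorname{argmin}\{F(z):z\in X\}. \tag{1}$$

Schubert and Teichert construct a domination cone that turns (1) into a standard multi-criteria optimization (MCO) problem. They close by observing that the construction can be iterated for any number of levels.

Problem (1) can be read in two ways. In their definition of its Pareto front, $z^*$ is held fixed while plans are compared. We call this the *fiberwise* concept. In the usual *optimistic* concept [Eichfelder, 2010], which underlies their general Definition 2.5, the upper level also chooses $z^*$. It then compares all efficient plans of the lower level. For $X=[0,1]$, $F(x)=(x,-x)$ and $\phi(x)=x$, every plan is a fiberwise solution, but only $0$ is an optimistic one. With several levels, the optimistic concept is also known as Pareto optimization with priority levels [Lai et al., 2021]. In this work, we ask whether it admits a comparably small reduction.

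Reductions of bi-level problems by order relations go back to [Fliege and Vicente, 2006]. In [Ruuska et al., 2012], they were extended to multi-criteria levels by means of a relation that need not be transitive. Our lower bound allows such relations.

The closest hardness results concern multi-level linear programming. Fülöp related the bi-level case to optimization over an efficient set, using objectives that sum to zero [Fülöp, 1993]. We use this device as well. Jeroslow showed that additional levels climb the polynomial hierarchy [Jeroslow, 1985]. For a fixed number of levels, upper bounds in that hierarchy and polynomial bounds on the size of optimal values are given in [Sugishita and Carvalho, 2026]. The hard instances in this line of work have a growing number of variables, and they exclude efficient algorithms only under complexity assumptions.

Unconditional lower bounds are known for arbitrary quantified formulas of linear arithmetic [Fischer and Rabin, 1974], [Berman, 1980], [Weispfenning, 1988]. From that literature we take the idea of repeatedly reusing a set defined earlier. Computation with sets of numbers follows [Stockmeyer and Meyer, 1973] and [McKenzie and Wagner, 2007], and encoding by residues modulo primes is standard.

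In contrast to these works, we fix the feasible set to be a square or a cube and allow no operation other than discarding dominated points. We show that two adjacent facets can serve as memory, and that a level can write the shadow of one onto the other. On the square this gives PSPACE-hardness. On the cube it gives doubly exponentially many solutions and the full complexity of the theory of real addition. All these bounds concern a growing number of levels.

Section 2 defines the problem, gives upper bounds and develops the simulation. Section 3 applies it to the square and the cube.

## 2 Materials and Methods

### 2.1 Terms and Definitions

Sums of sets are Minkowski sums, and distances refer to the maximum norm. A *level* is a rational matrix $F_i$ whose rows are linear objectives. Level 1 has the highest priority. We write $y\prec_i x$ if $x-y$ lies in

$$K_i=\{v: F_iv\ge0,\ F_iv\ne0\}.$$

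**Definition 2.1.** *The optimistic solution set of the levels $F_1,\dots,F_k$ on $X=[0,1]^d$ is $E_k$, where*

$$E_0=X,\qquad E_i=E_{i-1}\setminus(E_{i-1}+K_i). \tag{2}$$

*The problem $\mathrm{SOL}_d$ is to decide whether $x\in E_k$, given $F_1,\dots,F_k$ and a rational point $x$ in binary encoding.*

For $k=2$ this is the optimistic reading of (1). A point $x$ is a fiberwise solution if there are no $i$ and $y\in X$ with $y\prec_i x$ and $F_jy=F_jx$ for all $j<i$. This can be checked by $k$ linear programs. The two concepts agree if every level before the last has one objective.

**Definition 2.2.** *A single level reformulation of $E\subseteq\mathbb R^d$ consists of a set $Z\subseteq\mathbb R^m$ and a relation $\lhd$ on $\mathbb R^m$ such that $E$ is the projection of*

$$\{u\in Z:\ \nexists u'\in Z:\ u'\lhd u\}$$

*onto the first $d$ coordinates. Both $Z$ and $\lhd$ are Boolean combinations of polynomial inequalities with real coefficients. If at most $s\ge2$ polynomials of degree at most $\delta\ge2$ occur, the size is $m+\log_2(s\delta)$.*

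This allows auxiliary and binary variables, polynomial objectives, and cones that are not closed. It includes the reduction of Schubert and Teichert for the fiberwise concept.

The class AEXP(poly) consists of the problems decidable by alternating machines in time $2^{\mathrm{poly}}$ with polynomially many alternations. It contains NEXP and hence EXP. Hardness refers to polynomial-time reductions. We use four published results.

- **(A)** Truth of quantified Boolean formulas (QBF) is PSPACE-complete. For a language in PSPACE, the proof constructs in time $\mathrm{poly}(\ell)$ a QBF with $\ell$ free variables that defines its words of length $\ell$ [Stockmeyer and Meyer, 1973].
- **(B)** Truth of second-order Boolean sentences, which may also quantify over Boolean functions, is AEXP(poly)-complete [Hannula et al., 2016].
- **(C)** The first-order theory of $(\mathbb R,+,<,0,1)$ is in AEXP(poly) [Berman, 1980].
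- **(D)** Consider a formula over $\mathbb R$ with one free variable, two quantifier blocks of at most $m$ variables each, and $s\ge2$ polynomials of degree at most $\delta\ge2$. It has a quantifier-free equivalent in which the number and the degrees of the polynomials are at most $(s\delta)^{O(m^2)}$ [Renegar, 1992].

### 2.2 Theoretical properties of the optimistic problem

We begin with two upper bounds, whose proofs are deferred to the appendix.

**Lemma 1.** *$\mathrm{SOL}_d$ is in AEXP(poly). For fixed $d$ and a bounded number of objectives per level, $E_k$ has at most $2^{2^{O(k)}}$ connected components.*

**Lemma 2.** *$\mathrm{SOL}_2$ is in PSPACE. For $d=2$ and at most $L$ objectives per level, $E_k$ has at most $8(L+2)^k$ connected components.*

For the lower bounds we specify levels by their cones. Let $C$ be generated by $p\le d$ linearly independent rational vectors. Extend them to a basis, and let $f_1,\dots,f_d$ be the dual basis. Take $f_1,\dots,f_d$ as objectives, together with $-(f_{p+1}+\dots+f_d)$ if $p<d$. This level has at most $d+1$ objectives and satisfies $K_i=C\setminus\{0\}$.

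From now on, $d\in\{2,3\}$ and points are written $(x_1,x_2,z)$. For $d=2$, the coordinate $z$ and the parameter $\mu$ below are omitted. Suppose that the current set $E$ lies in $\{x_1x_2=0\}$. Its two *sides* are

$$A=\{(a,z):a>0,\ (a,0,z)\in E\},\qquad B=\{(a,z):a>0,\ (0,a,z)\in E\}.$$

For a rational point or closed segment $\Sigma\subset(0,\infty)\times\mathbb R$, define the *shadow*

$$\Sigma S=\{(\lambda a,\ z+\mu a):(a,z)\in S,\ (\lambda,\mu)\in\Sigma\}.$$

Let $\mathrm{Cast}_A(\Sigma)$ be the level whose cone is generated by the vectors $(-1,\lambda,\mu)$ with $(\lambda,\mu)\in\Sigma$. Define $\mathrm{Cast}_B(\Sigma)$ in the same way with $(\lambda,-1,\mu)$. These cones have one or two independent generators.

**Lemma 3.** *The only effect of $\mathrm{Cast}_A(\Sigma)$ is to replace $B$ by $B\setminus\Sigma A$. The only effect of $\mathrm{Cast}_B(\Sigma)$ is to replace $A$ by $A\setminus\Sigma B$.*

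*Proof.* Let $x,y\in E$ and $x=y+t(-1,\lambda,\mu)$ with $t>0$. Then $y_1>0$, so $y=(a,0,z)$ with $(a,z)\in A$. Next, $x_2=t\lambda>0$ forces $x_1=0$. Thus $t=a$ and $x=(0,\lambda a,z+\mu a)$. Conversely, every point of $E$ of this form is dominated. The second claim is symmetric. $\square$

### 2.3 Computing with levels

Let $R=(1,2]\times[0,1]$ for $d=3$, and $R=(1,2]$ for $d=2$.

**Definition 2.3.** *A program of length $r\ge2$ defines sets $S_1=R$ and*

$$S_j=R\setminus(\Sigma S_i\cup\Sigma' S_{i'}),\qquad j=2,\dots,r. \tag{3}$$

*Each step has its own indices $i,i'<j$ and its own rational points or closed segments $\Sigma,\Sigma'\subset[\frac12,2]\times\mathbb R$. The output is $S_r$.*

With $\Sigma=\Sigma'=\{(1,0)\}$, step (3) is the complement of a union. Hence Boolean operations and the operation $S\mapsto R\cap\Sigma S$ take $O(1)$ steps. In particular, we can apply the scalings $a\mapsto\lambda a$ with $\lambda\in[\frac12,2]$ and the shears $\sigma_\mu(a,z)=(a,z+\mu a)$.

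#### 2.3.1 From programs to levels

We divide each side into $r$ registers. Put

$$\alpha_i=2(i-r)-1,\qquad \beta_j=4r(1-j)-1.$$

Register $i$ of $A$ *holds* the set $\{(a,z)\in R:(2^{\alpha_i}a,z)\in A\}$. Register $j$ of $B$ is defined likewise with $\beta_j$. The different spacings let a level connect one pair of registers without disturbing any other.

---

**Algorithm 1** Translation of a program into levels

**input:** a program of length $r$

**output:** the following $6r-3$ levels, in this order

1. The level whose cone is generated by $(2,1,0)$ and $(1,2,0)$.
2. $\mathrm{Cast}_B([2^{\alpha_1-1},2^{\alpha_1}]\times\{0\})$.
3. For $j=1,\dots,r$: $\mathrm{Cast}_A([2^{\beta_{j+1}+1-\alpha_1},2^{\beta_j}]\times\{0\})$.
4. For $i=2,\dots,r$: $\mathrm{Cast}_B(\{(2^{\alpha_i},0)\})$.
5. For $j=2,\dots,r$ and each of the two operands $\Sigma S_i$ of step $j$:
   - $\mathrm{Cast}_A(\{(2^{\beta_j-\alpha_i}\lambda,\ 2^{-\alpha_i}\mu):(\lambda,\mu)\in\Sigma\})$,
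   - $\mathrm{Cast}_B(\{(2^{\alpha_j-\beta_i}\lambda,\ 2^{-\beta_i}\mu):(\lambda,\mu)\in\Sigma\})$.

---

**Theorem 2.1.** *For $d\in\{2,3\}$, Algorithm 1 runs in polynomial time and produces levels with at most $d+1$ objectives each. Their optimistic solution set $E$ contains the origin and satisfies*

$$E\cap\{x_1>\tfrac14\}=\{(a/2,0,z):(a,z)\in S_r\}. \tag{4}$$

*Proof.* All exponents have absolute value $O(r^2)$, which gives the running time. Line 1 removes exactly the points with $x_1,x_2>0$. Lemma 3 applies from then on, and the origin is never removed.

Lines 2 to 4 do not involve $z$, so we describe the sides by their values of $\log_2a$. Both start as $(-\infty,0]$. Line 2 reduces $A$ to $(\alpha_1,0]$. Line 3 removes the intervals $(\beta_{j+1}+1,\beta_j]$ from $B$. This leaves the registers $(\beta_j,\beta_j+1]$ and a tail $(-\infty,-4r^2]$.

In line 4, the first register $(-1,0]$ of $B$ removes $(\alpha_i-1,\alpha_i]$ from $A$. The rest of $B$ lies in $(-\infty,-4r]$, so its shadow misses $A$. Now $A$ consists of the registers $(\alpha_i,\alpha_i+1]$, and every register of either side holds $R$.

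Consider a level $\mathrm{Cast}_A$ in line 5. Since $\lambda\in[\frac12,2]$, the shadow of register $i'$ of $A$ lies in

$$\beta_j+\alpha_{i'}-\alpha_i+(-1,2].$$

It can meet register $j'$ of $B$ only if

$$|\beta_j-\beta_{j'}+\alpha_{i'}-\alpha_i|=|4r(j'-j)+2(i'-i)|<2.$$

As $|i'-i|<r$, this forces $i'=i$ and $j'=j$. So if register $i$ of $A$ holds $S$, the level removes $\Sigma S$ from register $j$ of $B$ and changes no other register.

The same calculation applies to $\mathrm{Cast}_B$. The tail has no effect, because its shadow lies at or below

$$-4r^2+\alpha_j-\beta_i+1\le1-4r<\alpha_1.$$

By induction, register $j$ of each side holds $S_j$ once step $j$ has been processed. Finally, $\alpha_r=-1$, and all other registers of $A$ lie in $\{x_1\le\frac14\}$. This proves (4). $\square$

#### 2.3.2 Boolean quantifiers

Let $g_1,\dots,g_n$ be commuting bijections that a program can apply and invert in $O(1)$ steps. For $\xi\in\{0,1\}^n$, write $g^\xi=g_1^{\xi_1}\cdots g_n^{\xi_n}$.

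**Lemma 4.** *Suppose that $G$ has been computed and that the sets $g^\xi G$ are pairwise disjoint subsets of $R$. Identify their union $\Omega$ with $\{0,1\}^n\times G$ through $(\xi,x)\mapsto g^\xi x$. Then $\Omega$ and each of its subsets $[\xi_i=0]$ and $[\xi_i=1]$ take $O(n)$ steps. Given these sets, a Boolean connective or a quantifier over $\xi_i$ can be applied to subsets of $\Omega$ in $O(1)$ steps.*

*Proof.* Starting from $G$, apply $S\mapsto S\cup g_jS$ once for every $j$ to obtain $\Omega$. Omitting $j=i$ gives $[\xi_i=0]$, whose image under $g_i$ is $[\xi_i=1]$. Connectives are Boolean operations within $\Omega$. Existential quantification over $\xi_i$ maps $S$ to

$$S\ \cup\ g_i(S\cap[\xi_i=0])\ \cup\ g_i^{-1}(S\cap[\xi_i=1]).$$

Universal quantification follows by complementation. $\square$

#### 2.3.3 Sets of numbers

In this subsection $d=3$. The additional coordinate allows us to *sweep* a set along a rational direction $v$, that is, to form $R\cap(S+\mathbb Rv)$. To see this, scale $v$ to norm one and take

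$$\Sigma=\{(1,0)+tv:|t|\le1\}\cap\{\lambda\ge\tfrac12\}.$$

The shadow of $p=(a,z)\in R$ consists of points $p+atv$. It contains every such point in $R$, since that point has $|t|\le1$ and first coordinate between $a/2$ and $2a$.

Fix a rational $\kappa>0$. We store a set $T$ of real numbers as

$$\widehat T=\{(\tfrac32,\tfrac12+\kappa t):t\in T\}.$$

**Lemma 5.** *Suppose that all numbers involved have absolute value at most $1/(8\kappa)$. Then a rational point, the interval $[0,1)$, and the union, intersection, difference or Minkowski sum of two stored sets can be stored in $O(1)$ steps. A rational line through a rational point $(a_0,\frac12)\in R$, restricted to $R$, also takes $O(1)$ steps.*

*Proof.* Let $0<c<1$ be rational. Within $R$ we have

$$R\cap\sigma_cR=\{z\ge ca\},\qquad R\setminus\sigma_{c/2}R=\{z<ca/2\}.$$

Horizontal sweeps give $\{z>c\}$ and $\{z<c\}$, and hence the line $z=c$. The image of the line $z=\frac14$ under $\sigma_{1/(4a_0)}$ meets the line $z=\frac12$ in $(a_0,\frac12)$. Sweeping this point gives any rational line through it, in particular $a=\frac32$. Intersecting that line with the sets above gives stored points and the stored interval $[0,1)$. Boolean operations are immediate.

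To add $T$ and $T'$, sweep $\widehat{T'}$ along $(1,-1)$ and intersect with $z=\frac12$. Sweep the result vertically and intersect it with the horizontal sweep of $\widehat T$. This gives

$$\{(\tfrac32+\kappa t',\ \tfrac12+\kappa t):t\in T,\ t'\in T'\}.$$

A sweep along $(1,-1)$ and an intersection with $a=\frac32$ give $\widehat{T+T'}$. $\square$

The next lemma is the source of doubly exponential growth. Identify $\mathbb R/\mathbb Z$ with $[0,1)$. For a finite set $D$ of positive integers, let $\Gamma(D)$ be the subgroup generated by the numbers $1/i$ with $i\in D$. Define the pencil of lines

$$\Pi(D)=\{(a,\tfrac12+\kappa ia):1<a\le2,\ i\in D\}.$$

**Lemma 6.** *Let $\ell\ge1$, $\emptyset\ne D\subseteq\{1,\dots,2^\ell\}$ and $\kappa\le2^{-\ell-5}$. Given $\Pi(D)$, the group $\Gamma(D)$ can be stored in $O(\ell)$ steps.*

*Proof.* Store $\{0,\dots,2^{\ell+2}-1\}$ as the sum of the sets $\{0,2^i\}$ for $0\le i\le\ell+1$. Sweep it horizontally and intersect with $\Pi(D)$. The first coordinates of the resulting points are the fractions $j/i$ with $i\in D$ and $i<j\le2i$.

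Sweep vertically and intersect with the line $z=\frac12+\kappa(2-a)$. Then sweep horizontally and intersect with $a=\frac32$. This stores

$$\Phi=\{j/i:\ i\in D,\ 0\le j<i\}=\bigcup_{i\in D}\Gamma(\{i\}).$$

Starting from $\Phi$, apply

$$T\mapsto\big((T+T)\cup(T+T-1)\big)\cap[0,1)$$

$\ell$ times. The result consists of all sums modulo one of $2^\ell$ elements of $\Phi$. Since $0\in\Phi$ and $|D|\le2^\ell$, it equals $\Gamma(D)$. $\square$

## 3 Results

### 3.1 Square case

For $d=1$, the first level that removes anything leaves a single endpoint. With one objective per level, the problem is solved by linear programming. The next case in both parameters is already hard.

**Theorem 3.1.** *$\mathrm{SOL}_2$ is PSPACE-complete, even if every level has two objectives.*

*Proof.* Membership is Lemma 2. Given a closed QBF with $n$ variables, put $\theta=4^{-n-2}$ and $\lambda_i=1+4^i\theta$ for $0\le i\le n$. Let $G=R\setminus\lambda_0R=(1,\lambda_0]$, and let $g_i$ be multiplication by $\lambda_i$. We have

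$$\sum_{j<i}\ln\lambda_j<\frac{4^i\theta}{3}<\ln\lambda_i,\qquad \sum_{j\le n}\ln\lambda_j<\ln2.$$

The first inequality, applied at the largest index where two vectors $\xi$ differ, shows that the intervals $g^\xi G$ are disjoint. The second shows that they lie in $R$. Lemma 4 gives a program of polynomial size whose output is $\Omega$ if the formula is true, and empty otherwise. By Theorem 2.1, a point $(x_1,0)$ with $2x_1\in G$ is a solution exactly if the formula is true.

It remains to reduce the number of objectives. The cones in lines 1 to 3 of Algorithm 1 have two generators and need two objectives. The remaining $h$ levels have $\Sigma=\{\rho_i\}$ for $i=1,\dots,h$. Replace each of these by $[\rho_i,\rho_i(1+\eta)]$, which needs only two objectives.

Let $V_0$ be the set of positive endpoints of the intervals forming $A$ and $B$ after line 3, and let $V_i=V_{i-1}\cup\rho_iV_{i-1}$. After $i$ further levels, membership in the original sides is constant on every interval that avoids $V_i$. We claim that the modified sides agree with the original ones at every point $a$ whose logarithmic distance from $V_i$ exceeds $i\eta$.

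For the induction step, the modified level removes $a$ exactly if the casting side meets $[a/(\rho_i(1+\eta)),\,a/\rho_i]$. This interval has logarithmic distance greater than $(i-1)\eta$ from $V_{i-1}$. On it, membership in the modified casting side is therefore constant and agrees with the original. This proves the claim.

The points of $V_h$ have a common denominator of polynomial bit length, namely the product of the denominators of all $\rho_i$ and all elements of $V_0$. Let $W$ be this product times $1/\theta$. Then $x_1=\frac12+\frac1{2W}$ satisfies $2x_1\in G$ and has logarithmic distance greater than $1/(4W)$ from $V_h$. The choice $\eta=1/(4Wh)$ completes the reduction. $\square$

### 3.2 Cube case

**Theorem 3.2.** *For every $n\ge3$ there is a problem on $[0,1]^3$ with $O(n)$ levels, at most four linear objectives per level and coefficients of $O(n^2)$ bits, with the following properties.*

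*i. Its optimistic solution set consists of $\Lambda=\operatorname{lcm}(1,\dots,2^n)\ge2^{2^n}$ equally spaced points.*

*ii. Every single level reformulation of this set satisfies $m^2\log_2(s\delta)=\Omega(2^n)$. In particular, it has size $\Omega(2^{n/3})$.*

*Proof.* Let $D=\{1,\dots,2^n\}$ and $\kappa=2^{-n-5}$. Apply $\sigma_\kappa$ to the line $z=\frac12$, and then apply $S\mapsto S\cup\sigma_{2^i\kappa}S$ for $i=0,\dots,n-1$. This gives $\Pi(D)$. By Lemma 6, a program of length $O(n)$ stores

$$\Gamma(D)=\{j/\Lambda:0\le j<\Lambda\}.$$

Its constants have $O(n)$ bits. Apply Algorithm 1 and append a level with the single objective $-x_1$. By (4), the solution set is

$$\{(\tfrac34,\ 0,\ \tfrac12+\kappa j/\Lambda):0\le j<\Lambda\}.$$

Since $\operatorname{lcm}(1,\dots,N)\ge2^N$ for $N\ge7$ [Nair, 1982], this proves (i).

For (ii), a reformulation defines the set of third coordinates of these points by

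$$\exists u\ \forall u'\ \big[u_3=z\ \wedge\ u\in Z\ \wedge\ \neg(u'\in Z\wedge u'\lhd u)\big].$$

Eliminate the quantifiers by (D). The defined set is finite, so each of its points is a root of a nonzero polynomial in the resulting formula. Thus $2^{2^n}\le\Lambda\le(s\delta)^{O(m^2)}$. $\square$

By Lemma 1, the growth in (i) is optimal up to a constant factor in the top exponent. By Lemma 2, it cannot occur with two variables and boundedly many objectives per level.

**Theorem 3.3.** *For every $d\ge3$, $\mathrm{SOL}_d$ is AEXP(poly)-complete, even with at most four objectives per level. It is already AEXP(poly)-hard to distinguish the cases*

$$(\tfrac34,0,\tfrac12,0,\dots,0)\in E_k\qquad\text{and}\qquad\emptyset\ne E_k\subseteq\{x_1\le\tfrac14\}.$$

*Consequently, for some $c>0$, no deterministic algorithm with running time $O(2^{N^c})$ on inputs of length $N$ always outputs a finite set at Hausdorff distance less than $\frac14$ from a nonempty $E_k$.*

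*Proof.* Membership is Lemma 1. Variables that occur in no objective have no effect, so let $d=3$. We reduce from (B).

Let the given sentence have Boolean variables $\xi_1,\dots,\xi_n$ and function variables $f_1,\dots,f_h$. Nested terms can be removed with additional quantified Boolean variables, and arities can be increased by repeating an argument. So we may assume that all functions have arity $q\ge1$ and that every atom is $\xi_i$ or $f_t(\xi_{i_1},\dots,\xi_{i_q})$.

*Encoding the functions.* Assign the first $h2^q$ primes, in lexicographic order, to the pairs $(t,v)$ with $1\le t\le h$ and $v\in\{0,1\}^q$. Denote them by $p(t,v)$, and their set by $P$. By Chebyshev's estimate they are below $2^\ell$ for some $\ell=O(h+q)$. The Chinese remainder theorem gives

$$\Gamma(P)=\bigoplus_{p\in P}\Gamma(\{p\}).$$

An element $x\in\Gamma(P)$ encodes functions by the rule that $f_t(v)=0$ exactly if the component of $x$ at $p(t,v)$ vanishes. For $1\le b\le q$ and $e\in\{0,1\}$, define

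$$P_t=\{p(t,v):v\in\{0,1\}^q\},\qquad P_{t,b,e}=\{p(t',v):t'\ne t\ \text{ or }\ v_b\ne e\}.$$

As $x$ ranges over a coset of $\Gamma(P_t)$, the function $f_t$ ranges over all Boolean functions of arity $q$, while the others stay fixed. The union of the sets $P_{t,b,v_b}$ over $b$ is $P\setminus\{p(t,v)\}$. Hence, with addition modulo one,

$$\sum_{b=1}^q\Gamma(P_{t,b,v_b})=\{x\in\Gamma(P):f_t(v)=0\}. \tag{5}$$

*Computing the subgroups.* Let $D$ be one of the polynomially many sets $P$, $P_t$ and $P_{t,b,e}$. Membership of an $\ell$-bit integer in $D$ can be decided in polynomial space by testing primality and counting the smaller primes. By (A), we can construct a QBF of polynomial size that defines $D$ in terms of the $\ell$ binary digits.

Take $\kappa=2^{-M-7}$, where $M$ is the maximum of $n$ and the numbers of variables in these formulas. Number the digit variables first, starting with the least significant. Apply Lemma 4 to the line $G=\{z=\frac12\}$ and the shears $g_i=\sigma_{2^{i-1}\kappa}$. The sets $g^\xi G$ lie in $R$ and are disjoint, because the corresponding lines meet only at $a=0$.

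Evaluate the QBF and intersect the result with $[\xi_i=0]$ for all $i>\ell$. This gives $\Pi(D)$. Lemma 6 then stores $\Gamma(D)$.

*Evaluating the sentence.* Apply Lemma 4 again, now to the stored set $\Gamma(P)$, with $g_i$ the translation by $2^i$. A pair $(\xi,x)\in\Omega$ is represented by the number $\sum_i2^i\xi_i+x$. For $S\subseteq\Omega$ and a stored subgroup $H$ of $\Gamma(P)$, put

$$S\boxplus H=\big((S+H)\cup(S+H-1)\big)\cap\Omega.$$

This takes $O(1)$ steps. All numbers in $\Omega$ have even integer part, so the operation leaves $\xi$ unchanged and adds $H$ to $x$ modulo one.

For each subformula $\psi$, we compute the set $[\psi]\subseteq\Omega$ of pairs that satisfy it. Lemma 4 handles Boolean variables, connectives and Boolean quantifiers. A function quantifier is given by

$$[\exists f_t\,\psi]=[\psi]\boxplus\Gamma(P_t),$$

and its universal counterpart follows by complementation. For an atom $f_t(\xi_{i_1},\dots,\xi_{i_q})$, start with $T_0=\{0,1\}^n\times\{0\}$, which is the sum of the sets $\{0,2^i\}$. Then put

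$$T_b=\bigcup_{e\in\{0,1\}}\big(T_{b-1}\cap[\xi_{i_b}=e]\big)\boxplus\Gamma(P_{t,b,e}),\qquad b=1,\dots,q.$$

By (5), the atom is true exactly on $\Omega\setminus T_q$.

All numbers respect the bound in Lemma 5, and the program is constructed in polynomial time. Its output stores $\Omega$ if the sentence is true, and is empty otherwise. Since $0\in\Omega$, Theorem 2.1 gives the two stated cases.

A set at Hausdorff distance less than $\frac14$ from $E_k$ contains a point with $x_1>\frac12$ in the first case and none in the second. By the time hierarchy theorem, some language in EXP cannot be decided in time $O(2^N)$. It reduces to these two cases in polynomial time, which proves the last claim for sufficiently small $c$. $\square$

## 4 Discussion

The multi-level reduction of Schubert and Teichert depends on comparing only plans with equal objective values on the earlier levels. With that restriction, a linear problem has a small single level reformulation, and its solutions are recognized by linear programming. Without it, both properties fail on the cube. A different cone, auxiliary variables or polynomial objectives do not help. Theorem 3.3 also excludes any polynomial-time approximation of the optimistic solution set with error below $\frac14$, including one based on approximation cones.

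These are worst-case statements for a growing number of levels. They do not contradict the fiberwise reduction, and they make no prediction about a particular planning case with two levels.

The construction on the square uses cones with nonempty interior. The construction on the cube uses rays and planar cones, because it must preserve doubly exponentially fine detail. We do not know whether Theorems 3.2 and 3.3 remain true if every level has three linearly independent objectives.

## 5 Appendix

### 5.1 Proof of Lemma 1

*Proof.* We use the standard device for writing a repeated subformula only once [Fischer and Rabin, 1974]. We construct formulas $\chi_i(x,t)$ that express $x\in E_i$ for $t=1$ and $x\notin E_i$ for $t=0$. The formula $\chi_0$ is quantifier-free. Let

$$\omega_i(x,y,e):=(y=x\wedge e=1)\vee(y\prec_ix\wedge e=0).$$

By (2), $x\in E_i$ exactly if $\chi_{i-1}(y,e)$ holds for all $(y,e)$ satisfying $\omega_i$. Likewise, $x\notin E_i$ exactly if $\chi_{i-1}(y,1-e)$ holds for some such pair. So we can define

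$$\begin{aligned}\chi_i(x,t):=\exists y',e'\ \Big[&\omega_i(x,y',e')\ \wedge\ \forall y,e\ \Big(\big((t=1\wedge\omega_i(x,y,e))\\ &\vee(t=0\wedge y=y'\wedge e=1-e')\big)\Rightarrow\chi_{i-1}(y,e)\Big)\Big].\end{aligned}$$

The formula $\chi_{i-1}$ occurs once. Coefficients given in binary can be expressed by repeated doubling with auxiliary variables. Hence $\chi_k(x,1)$ has polynomial length, and (C) proves the first claim.

For the second claim, suppose that $E_{i-1}$ is a union of relatively open cells of an arrangement of $H\ge2$ hyperplanes. There are $O(H^d)$ cells $c$. Fourier–Motzkin elimination of $d$ variables describes each $c+K_i$ by $H^{O(1)}$ strict or weak inequalities. Thus $E_i$ is a union of cells of an arrangement of $H^{O(1)}$ hyperplanes. After $k$ levels there are at most $2^{2^{O(k)}}$ cells, each of them convex. $\square$

### 5.2 Proof of Lemma 2

*Proof.* Discard the levels with $K_i=\emptyset$, which can be recognized by linear programming. Scale the rows to be integral, and add their sum as a further row. This changes no relation $\prec_i$. Now $K_i$ is given by weak inequalities for the original rows and a strict one for their sum.

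A point of $X$ is dominated on the first level exactly if $-K_1$ meets its cone of feasible directions. Hence $E_1$ is a union of corners and open sides of the square.

Let $V_1$ be the set of corners. Obtain $V_i$ from $V_{i-1}$ by adding the points where a line $\{f(x)=f(v)\}$ crosses a side, for $v\in V_{i-1}$ and a nonzero row $f$ of level $i$. Each line adds at most one point, so $|V_i|\le(L+2)|V_{i-1}|$. The set $V_i$ divides the boundary into $2|V_i|$ cells, namely points and open segments. We claim that $E_i$ is a union of these cells.

Write a cell of the previous subdivision as $c=\{p+te:t\in J\}$, where $p$ is a corner, $e$ is a coordinate vector, and $J$ is a point or an open interval. Then $x\in c+K_i$ means that some $t\in J$ satisfies $f(x-p)\ge tf(e)$ for all rows $f$, strictly for their sum. Eliminate $t$.

A row with $f(e)=0$, or the comparison of a row with an endpoint of $J$, gives a sign condition on $f(x)-f(v)$ with $v\in V_{i-1}$. The comparison of two rows gives a linear form in $x-p$ that vanishes on $e$. This form is either zero or vanishes exactly on the line through a side. All these conditions are constant on the cells defined by $V_i$. This proves the claim and the bound on the number of components.

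Let $W$ be the product of the absolute values of all nonzero entries of all rows. By induction, the coordinates of $V_k$ are multiples of $1/W$. Subdivide the boundary at all such multiples. Every $E_i$ with $i\ge1$ is a union of the resulting cells, and each cell has a description of polynomial length.

Membership of a cell in $E_1$ is decided by linear programming. For $i>1$, a cell lies in $E_i$ exactly if it lies in $E_{i-1}$ and its midpoint is outside $c+K_i$ for every cell $c\subseteq E_{i-1}$. This recursion has depth $k$ and needs polynomial space at each depth. $\square$
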